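# A short proof of asymptotic normality for derivatives of 2-layers neural networks in the random features model

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Bellec [2020] proved that, in the proportional limit, a corrected weighted average of the derivatives of a trained random features network is asymptotically normal for all but $\log p$ of the $p$ coordinates. This paper gives a short, self-contained proof of their theorem under the original assumptions, non-linear perturbation included.

The proof rests on one property of the network: its hat matrix is an $O(n^{-1/2})$-Lipschitz function of the design. This bounds the Jacobians of the residual. It also makes the leverages nearly equal, so the non-linear part of the response enters essentially as a sum of iid terms. The same argument proves a more general statement, for an arbitrary weakly differentiable regression function, with the average derivative as the target.

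## 1 Model, contributions and related works

**The random features estimate.** Let $X\in\mathbb R^{n\times p}$ be a design with rows $x_i^\top$, let $y\in\mathbb R^n$ be a response, and let $W\in\mathbb R^{d\times p}$ be a first layer with rows $w_k^\top$. For an activation $\sigma$, applied entrywise, the second layer is
$$
\hat\alpha=\operatorname*{argmin}_{\alpha\in\mathbb R^d}\Big(\frac1{2n}\|y-A\alpha\|^2+\frac\tau2\|\alpha\|^2\Big),\qquad A=\sigma(XW^\top), \tag{1}
$$
where $\tau=\lambda d/p$ and $\lambda>0$ is fixed. With the hat matrix $H=A(A^\top A+n\tau I_d)^{-1}A^\top$, put
$$
R=I_n-H=\Big(I_n+\frac{AA^\top}{n\tau}\Big)^{-1},\qquad B=\frac{RA}{n\tau}=A(A^\top A+n\tau I_d)^{-1}. \tag{2}
$$
Then $0\prec R\preceq I_n$ and $\hat\alpha=B^\top y$, and the residual is $r=y-A\hat\alpha=Ry$.

**Data generating process.** The responses are $y_i=f(x_i)+\varepsilon_i$. In the model of Shen and Bellec,
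$$
f(x)=\beta_0+x^\top\beta+G(x), \tag{3}
$$
where $G$ is a jointly measurable random function shared by all observations, and $X,\varepsilon,G,W$ are independent. The linear model is the case $\beta_0=0$, $G=0$.

**Proportional limit.** Limits are taken as $n\to\infty$, with $p/n$ and $d/n$ converging in $(0,\infty)$. In particular $\tau$ has a positive finite limit.

### 1.1 Contributions

**A short proof.** We reprove Theorems 1 and 2 of Shen and Bellec [2020]. The simplification comes from three changes.

1. *The non-linear term.* The original proof differentiates the covariance of $G$ and splits the resulting random matrix into eight pieces (their Propositions C.2.6 and C.2.7). We observe that the weights $R_{ii}$ can be replaced by their common mean, which leaves an iid sum. The covariance then appears only in one scalar expectation.
2. *The denominator.* The original lower bound on $\|r\|$ combines Gaussian concentration, chi-square tails, a spectral estimate and a union bound over $p$ conditional expectations (their Propositions C.2.3 and C.2.4). We use the Cauchy–Schwarz inequality $(\varepsilon^\top y)^2\le(\varepsilon^\top R^{-1}\varepsilon)(y^\top Ry)$ and elementary moments.
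3. *The normal approximation.* The original proof imports a central limit theorem normalized by a conditional variance, then shows that $\|r\|^2$ estimates this variance (their Proposition C.2.5). We bound the four terms of one identity, (9) below. No limit theorem is imported and no variance is estimated.

**Arbitrary regression functions.** The main argument does not use the randomness of $G$. It therefore also covers deterministic non-linear $f$ (Theorem 3), and it removes an extra hypothesis from the original result on general directions (Corollary 1).

### 1.2 Related literature

**Asymptotic normality by Stein's formula.** The only earlier proof of Theorem 2 that we know is that of Shen and Bellec [2020]. We keep their plan of differentiating $r$ in one column of $X$, summing the squared Jacobians over the columns, and discarding the worst columns. The Jacobian formula is also theirs, and we derive it again below.

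The comparison of $z^\top F(z)-\operatorname{div}F(z)$ with $z^\top\mathbb EF(z)$ is due to Bellec and Zhang [2019]. Bellec and Shen [2021, eq. (15)] give a self-normalized version, which could serve for item 3 above but does not address items 1 and 2. Our Proposition B.2 is classical. It consists of the Gaussian Poincaré inequality and a consequence of the second order Stein formula [Stein, 1981; Bellec and Zhang, 2018]. We include the standard Hermite proof [cf. Chernoff, 1981; Nualart, 2006, §1.3].

**Resolvents and average derivatives.** Concentration of the random features resolvent through Lipschitz estimates was used by Louart, Liao and Couillet [2018], with respect to $W$. We apply the idea with respect to $X$. That linear methods estimate an average derivative under a Gaussian design goes back at least to Brillinger [1982]. See Bellec [2022] for single-index models in the proportional limit.

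### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $X_j$ for the $j$-th column of $X$, and $e_j$ for a canonical basis vector in any dimension. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$. Inside expectations, $x$ and $x'$ are $N(0,I_p)$ vectors independent of each other and of everything else. The symbol $\mathbb E_G$ integrates over $G$ only, and $\mathbb E_j$ over $X_j$ only. The standard normal distribution function is $\Phi$.

## 2 Asymptotic normality based on the trained network

Assumptions 1–4 are those of Shen and Bellec [2020].

**Assumption 1 (data).** *The entries of $X$ are iid $N(0,1)$, the entries of $\varepsilon$ are iid $N(0,\theta_\varepsilon^2)$ with $\theta_\varepsilon>0$ fixed, and $\|\beta\|$ has a finite limit.*

The positivity of $\theta_\varepsilon$ is implicit in the original statement. Its proof needs it for the constant $c_2>0$ of Proposition C.2.4 there.

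**Assumption 2 (network).** *The activation $\sigma$ is a fixed $L$-Lipschitz function. Either (i) $\|W\|_{op}$ is uniformly bounded, or (ii) $W$ has iid $N(0,1/p)$ entries.*

### 2.1 The linear model

**Definition 1.** *For $u\in\mathbb R^p$, let $T(u)=T_0(u)+T_1(u)$, where*
$$
T_0(u)=-R\operatorname{diag}\big(\sigma'(XW^\top)\operatorname{diag}(\hat\alpha)Wu\big),\qquad
T_1(u)=-B\operatorname{diag}(Wu)\,\sigma'(WX^\top)\operatorname{diag}(r),
$$
*and let*
$$
\zeta_L(u)=(Xu)^\top r-\operatorname{tr}T(u)-(u^\top\beta)\operatorname{tr}R. \tag{4}
$$

If $w_k=0$, products of $\sigma'(x_i^\top w_k)$ with $w_k^\top u$ are read as zero. Note that $r\neq0$ almost surely, because $R$ is invertible and $y$ has a density.

**Theorem 1 (Shen and Bellec).** *In the linear model, under Assumptions 1 and 2, there are deterministic sets $J_p\subset[p]$ with $|J_p|\ge p-\log p$ such that*
$$
\max_{j\in J_p}\ \sup_{t\in\mathbb R}\Big|\mathbb P\Big(\frac{\zeta_L(e_j)}{\|r\|}\le t\Big)-\Phi(t)\Big|\to0. \tag{5}
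$$

The only unknown in $\zeta_L(e_j)$ is $\beta_j$, so (5) yields confidence intervals for $\beta_j$.

### 2.2 The model with non-linear perturbation

**Assumption 3.** *The sequences $\beta_0$ and $\mathbb E[G(x)^2]$ have finite limits. The process $G$ is centered, its realizations are weakly differentiable, and $\mathbb E\|\nabla G(x)\|^2=O(1)$.*

**Assumption 4.** *For all $v,v'\in\mathbb R^p$ we have $\mathbb E_G[G(v)G(v')]=\Sigma_p(v^\top v'/p)$. For constants $\delta,L_2>0$:*

*(i) $\Sigma_p''$ exists and is $L_2$-Lipschitz on $(-\delta,\delta)$ and on $(1-\delta,1+\delta)$;*

*(ii) $\Sigma_p'(0)\to0$, and $\Sigma_p'(1)$, $\Sigma_p''(0)$, $\Sigma_p''(1)$ are bounded.*

**Theorem 2 (Shen and Bellec).** *In model (3), under Assumptions 1–4, the conclusion of Theorem 1 holds.*

Our proof does not use the conditions on $\Sigma_p$ near $1$.

### 2.3 Arbitrary regression functions

Let $b=\mathbb E[\nabla f(x)\mid f]$ be the average derivative of $f$, and let $\zeta_*(u)$ be (4) with $b$ in place of $\beta$.

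**Theorem 3.** *Let $X,\varepsilon,W$ be independent and, together with $\sigma$, as in Assumptions 1 and 2. Let $f$ be weakly differentiable, either deterministic or independent of $(X,\varepsilon,W)$, with*
$$
\mathbb E\big[f(x)^2+\|\nabla f(x)\|^2\big]=O(1). \tag{6}
$$
*Then the conclusion of Theorem 1 holds with $\zeta_*$ in place of $\zeta_L$.*

For example, in model (3) with $G$ even, we have $b=\beta$ and no covariance assumption is needed. This covers the random quadratic model in Example 1 of Shen and Bellec [2020].

### 2.4 General directions

**Corollary 1.** *Under the assumptions of Theorem 2, there are subsets $S_p$ of the unit sphere, of relative volume at least $1-\log(p)/p$, such that*
$$
\sup_{u\in S_p}\ \sup_{t\in\mathbb R}\big|\mathbb P(\zeta_L(u)/\|r\|\le t)-\Phi(t)\big|\to0.
$$

This is Theorem C.4.1 of Shen and Bellec [2020] without its additional hypothesis $\Sigma_p'(0)=O(1/p)$.

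**Conclusion.** The pivot is asymptotically normal because the hat matrix is stable in the design, and its natural target is the average derivative. Assumption 4 serves only to place that target within $o_{\mathbb P}(n^{-1/2})$ of $\beta$ in each coordinate.

## References

- P. C. Bellec (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
- P. C. Bellec and Y. Shen (2021). Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. arXiv:2107.05143.
- P. C. Bellec and C.-H. Zhang (2018). Second order Stein: SURE for SURE and other applications in high-dimensional inference. arXiv:1811.04121.
- P. C. Bellec and C.-H. Zhang (2019). De-biasing convex regularized estimators and interval estimation in linear models. arXiv:1912.11943.
- V. I. Bogachev (1998). *Gaussian Measures*. American Mathematical Society.
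- D. R. Brillinger (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.
- H. Chernoff (1981). A note on an inequality involving the normal distribution. *Ann. Probab.* 9.
- C. Louart, Z. Liao and R. Couillet (2018). A random matrix approach to neural networks. *Ann. Appl. Probab.* 28.
- D. Nualart (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.
- Y. Shen and P. C. Bellec (2020). Asymptotic normality and confidence intervals for derivatives of 2-layers neural network in the random features model. *NeurIPS* 33.
- C. Stein (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A. Outline of the proof

For each $j$ we construct an exactly standard normal variable $Z_j$. Propositions B.1 and B.2 give $\mathbb E\big|\zeta_*(e_j)-\|r\|Z_j\big|=o(\sqrt n)$ outside at most $\log p$ indices. Proposition B.3 allows division by $\|r\|$, which proves Theorem 3. Proposition B.4 replaces $b$ by $\beta$, which proves Theorem 2. Theorem 1 is its special case $\beta_0=0$, $G=0$.

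## Appendix B. Supporting propositions

### B.1 Standard facts

We use two textbook facts.

**(F1)** [Bogachev, 1998, Chapter 1]. Let $z\sim N(0,I_N)$. The normalized Hermite polynomials $(h_a)_{a\in\mathbb N^N}$ are orthonormal, span the polynomials, and satisfy
$$
\partial_ih_a=\sqrt{a_i}\,h_{a-e_i},\qquad (z_i-\partial_i)h_a=\sqrt{a_i+1}\,h_{a+e_i}.
$$
Polynomials are dense in the Gaussian Sobolev space, which consists of the weakly differentiable $F$ with $\mathbb E[\|F(z)\|^2+\|\nabla F(z)\|_F^2]<\infty$. On this space $\mathbb E[z_iF(z)]=\mathbb E[\partial_iF(z)]$.

**(F2)** [Vershynin, 2018, Corollary 7.3.3]. If $\Gamma\in\mathbb R^{d\times p}$ has iid $N(0,1)$ entries, then $\mathbb P(\|\Gamma\|_{op}\ge\sqrt d+\sqrt p+t)\le2e^{-ct^2}$ for all $t\ge0$, with $c>0$ absolute.

Set $\kappa=L\|W\|_{op}/\sqrt\tau$. Then $\mathbb E\kappa^2=O(1)$. This is immediate under Assumption 2(i), and follows by integrating (F2) under Assumption 2(ii).

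### B.2 Statements

**Proposition B.1 (stability).** *Fix $W$.*

*(i) The map $X\mapsto R$ is $\kappa/\sqrt n$-Lipschitz for the Frobenius norms.*

*(ii) Almost surely, the $i$-th column of $T(e_j)$ is $(\partial R/\partial x_{ij})\,y$ for all $i,j$.*

*(iii) Almost surely, $\sum_{j}\|T(e_j)\|_F^2\le\kappa^2\|y\|^2$.*

**Proposition B.2 (Gaussian inequalities).** *Let $z\sim N(0,I_N)$, let $F:\mathbb R^N\to\mathbb R^k$ belong to the Gaussian Sobolev space, and let $m=\mathbb EF(z)$. Then*

*(i) $\mathbb E\|F(z)-m\|^2\le\mathbb E\|\nabla F(z)\|_F^2$;*

*(ii) if $k=N$, then $\mathbb E\big[\big(z^\top(F(z)-m)-\operatorname{tr}\nabla F(z)\big)^2\big]\le2\,\mathbb E\|\nabla F(z)\|_F^2$.*

**Proposition B.3 (denominator).** *Under the assumptions of Theorem 3, $\sqrt n/\|r\|=O_{\mathbb P}(1)$.*

**Proposition B.4 (target).** *In model (3), under Assumptions 3 and 4,*
$$
\max_{j\in[p]}\mathbb E\big[(b_j-\beta_j)^2\big]\le|\Sigma_p'(0)|/p+O(p^{-3/2})=o(1/n).
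$$

## Appendix C. Proofs

### C.1 Proofs of Theorems 1, 2 and 3

In model (3), Assumptions 1 and 3 imply (6). Steps 1–3 therefore apply to all three theorems.

**Step 1: the set $J_p$.** Let $\xi_j=(\partial_jf(x_i))_{i\in[n]}$. The matrix $R$ is bounded and Lipschitz in $X$, and $f$ is weakly differentiable along almost every line parallel to $e_j$. So, for almost every value of the other variables, the product rule applies to $X_j\mapsto r=Ry$. By Proposition B.1(ii), its weak Jacobian is
$$
D_j=T(e_j)+R\operatorname{diag}(\xi_j). \tag{7}
$$
Put $Q_j=n^{-1}\mathbb E\big[\|D_j\|_F^2+\|\xi_j\|^2\big]$. Proposition B.1(iii), the bound $\|R\|_{op}\le1$ and the independence of $W$ and $y$ give
$$
\sum_{j}Q_j\le2\,\mathbb E[\kappa^2]\,\mathbb E[y_1^2]+3\,\mathbb E\|\nabla f(x)\|^2\le C_0 \tag{8}
$$
for a constant $C_0>0$. Hence $J_p=\{j:Q_j\le C_0/\log p\}$ omits at most $\log p$ indices.

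**Step 2: one identity.** Fix $j$ and let $m=\mathbb E_jr$. Put $Z_j=X_j^\top m/\|m\|$, or $Z_j=x_{1j}$ if $m=0$. Since $m$ is independent of $X_j$, we have $Z_j\sim N(0,1)$.

Permuting the rows of $X$ permutes the diagonal of $R$, so $\bar R=\mathbb E[R_{ii}\mid W]\in[0,1]$ does not depend on $i$. Let $v_i=\partial_jf(x_i)-b_j$. Taking the trace in (7) gives $\zeta_*(e_j)=X_j^\top r-\operatorname{tr}D_j+\sum_iR_{ii}v_i$, that is,
$$
\zeta_*(e_j)-\|r\|Z_j=\big[X_j^\top(r-m)-\operatorname{tr}D_j\big]+\big(\|m\|-\|r\|\big)Z_j+\bar R\sum_iv_i+\sum_i(R_{ii}-\bar R)v_i. \tag{9}
$$
By (8), $\|r\|\le\|y\|$ and Fubini's theorem, $X_j\mapsto r$ almost surely belongs to the Gaussian Sobolev space. We bound the mean absolute value of each term of (9).

- The first is at most $\sqrt{2nQ_j}$, by Proposition B.2(ii) applied under $\mathbb E_j$.
- The second is at most $(\mathbb E\|r-m\|^2)^{1/2}\le\sqrt{nQ_j}$, by Cauchy–Schwarz and Proposition B.2(i).
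- Given $f$, the $v_i$ are iid and centered. Hence $\mathbb E(\sum_iv_i)^2=\mathbb E\|v\|^2\le\mathbb E\|\xi_j\|^2\le nQ_j$, and the third is at most $\sqrt{nQ_j}$.
- Propositions B.1(i) and B.2(i), with $z=X$, give $\operatorname{Var}(R_{ii}\mid W)\le\kappa^2/n$. Hence $\mathbb E\sum_i(R_{ii}-\bar R)^2\le\mathbb E\kappa^2$, and by Cauchy–Schwarz the fourth is at most $\sqrt{\mathbb E\kappa^2}\sqrt{nQ_j}$.

Altogether,
$$
n^{-1/2}\,\mathbb E\big|\zeta_*(e_j)-\|r\|Z_j\big|\le\big(4+\sqrt{\mathbb E\kappa^2}\big)\sqrt{Q_j}. \tag{10}
$$

**Step 3: division by $\|r\|$.** Let $\Delta_n$ be the maximum over $j\in J_p$ of the left side of (10), so that $\Delta_n\to0$. For $\eta>0$ and $j\in J_p$, Markov's inequality gives
$$
\mathbb P\Big(\Big|\frac{\zeta_*(e_j)}{\|r\|}-Z_j\Big|>\eta\Big)\le\mathbb P\big(\|r\|\le\eta\sqrt n\big)+\frac{\Delta_n}{\eta^2}.
$$
As $\Phi$ is $1$-Lipschitz,
$$
\max_{j\in J_p}\sup_t\Big|\mathbb P\Big(\frac{\zeta_*(e_j)}{\|r\|}\le t\Big)-\Phi(t)\Big|\le\eta+\mathbb P\big(\|r\|\le\eta\sqrt n\big)+\frac{\Delta_n}{\eta^2}. \tag{11}
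$$
Let $n\to\infty$ and then $\eta\to0$. By Proposition B.3 the right side tends to zero, which proves Theorem 3.

**Step 4: from $b$ to $\beta$.** In model (3),
$$
|\zeta_L(e_j)-\zeta_*(e_j)|=|b_j-\beta_j|\operatorname{tr}R\le n|b_j-\beta_j|.
$$
By Proposition B.4 this has expectation $o(\sqrt n)$, uniformly in $j$. So $\Delta_n\to0$ still holds with $\zeta_L$ in place of $\zeta_*$, and Step 3 proves Theorems 2 and 1. $\square$

### C.2 Proof of Proposition B.1

(i) The matrix $R$ is a smooth function of $A$. By (2), its derivative in a direction $\dot A$ is
$$
\dot R=-\frac{R(\dot AA^\top+A\dot A^\top)R}{n\tau}=-R\dot AB^\top-B\dot A^\top R. \tag{12}
$$
The singular values of $B$ have the form $s/(s^2+n\tau)\le1/(2\sqrt{n\tau})$, so $\|\dot R\|_F\le\|\dot A\|_F/\sqrt{n\tau}$. Since $X\mapsto A$ is $L\|W\|_{op}$-Lipschitz, (i) follows.

(ii) If $w_k\ne0$, then $x_i^\top w_k$ has a density, so it is almost surely a point of differentiability of $\sigma$. If $w_k=0$, the $k$-th column of $A$ is constant. Thus $A$ is almost surely differentiable at $X$, with
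$$
\partial A/\partial x_{ij}=e_iq^\top,\qquad q_k=\sigma'(x_i^\top w_k)\,w_{kj}.
$$
By (12), $(\partial R/\partial x_{ij})y=-(q^\top\hat\alpha)Re_i-r_iBq$. These two terms are the $i$-th columns of $T_0(e_j)$ and $T_1(e_j)$.

(iii) Hold the vector $y$ fixed. By (i), each of the $n$ coordinates of $X\mapsto Ry$ has a gradient of squared norm at most $\kappa^2\|y\|^2/n$. By (ii), these $n$ squared norms sum to $\sum_j\|T(e_j)\|_F^2$. $\square$

### C.3 Proof of Proposition B.2

By (F1) and Fatou's lemma, it suffices to treat a polynomial $F-m=\sum_ac_ah_a$, where $c_a\in\mathbb R^k$ and $c_0=0$. With $|a|=\sum_ia_i$,
$$
\mathbb E\|F-m\|^2=\sum_a\|c_a\|^2\le\sum_a|a|\,\|c_a\|^2=\mathbb E\|\nabla F\|_F^2,
$$
which is (i).

The variable in (ii) is $\sum_i(z_i-\partial_i)(F_i-m_i)$. Its coefficient on $h_a$ is $\sum_{i:a_i\ge1}\sqrt{a_i}\,(c_{a-e_i})_i$. By Cauchy–Schwarz, its second moment is at most
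$$
\sum_a|a|\sum_{i:a_i\ge1}(c_{a-e_i})_i^2=\sum_a(|a|+1)\|c_a\|^2\le2\sum_a|a|\,\|c_a\|^2.\qquad\square
$$

### C.4 Proof of Proposition B.3

By Cauchy–Schwarz, $(\varepsilon^\top y)^2\le(\varepsilon^\top R^{-1}\varepsilon)(y^\top Ry)\le(\varepsilon^\top R^{-1}\varepsilon)\,\|y\|\,\|r\|$. Hence
$$
\frac{\sqrt n}{\|r\|}\le\frac{\varepsilon^\top R^{-1}\varepsilon}{n}\cdot\frac{\|y\|}{\sqrt n}\cdot\Big(\frac{\varepsilon^\top y}{n}\Big)^{-2}.
$$
Each factor is $O_{\mathbb P}(1)$.

- By (2), the first has mean $\theta_\varepsilon^2\big(1+\mathbb E\|A\|_F^2/(n^2\tau)\big)$. This is bounded, because $\mathbb EA_{ik}^2\le2\sigma(0)^2+2L^2\,\mathbb E\|W\|_{op}^2$ and $d=O(n)$.
- The second has second moment $\mathbb Ey_1^2=O(1)$.
- The variable $\varepsilon^\top y/n$ has mean $\theta_\varepsilon^2>0$ and variance $(2\theta_\varepsilon^4+\theta_\varepsilon^2\,\mathbb Ef(x)^2)/n\to0$. $\square$

### C.5 Proof of Proposition B.4

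Integration by parts (F1) gives $b-\beta=\mathbb E[xG(x)\mid G]$. Let $s=x^\top x'/p$. Fubini's theorem applies because $\mathbb EG(x)^2<\infty$, and yields
$$
\mathbb E\big[(b_j-\beta_j)^2\big]=\mathbb E\big[(e_j^\top x)(e_j^\top x')\,\Sigma_p(s)\big]=\mathbb E\big[s\,\Sigma_p(s)\big].
$$
The last equality holds because the middle expression does not depend on $j$, and so equals its average over $j$.

Given $x'$, the variable $s$ is $N(0,\|x'\|^2/p^2)$. Hence $s$ is symmetric, $\mathbb Es^2=1/p$ and $\mathbb Es^6=O(p^{-3})$.

On $\{|s|<\delta\}$, Taylor's formula gives $s\Sigma_p(s)\le s\Sigma_p(0)+|\Sigma_p'(0)|s^2+M|s|^3$, where $M=|\Sigma_p''(0)|+L_2\delta=O(1)$. The term $s\Sigma_p(0)$ integrates to zero over this event by symmetry. On $\{|s|\ge\delta\}$, we have $s\Sigma_p(s)\le\delta^{-2}|s|^3|\Sigma_p(s)|$. Therefore
$$
\mathbb E[s\Sigma_p(s)]\le\frac{|\Sigma_p'(0)|}p+(\mathbb Es^6)^{1/2}\Big(M+\delta^{-2}\big(\mathbb E\,\Sigma_p(s)^2\big)^{1/2}\Big).
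$$
Finally, $\Sigma_p(s)^2\le\mathbb E_G[G(x)^2]\,\mathbb E_G[G(x')^2]$ by Cauchy–Schwarz, so $(\mathbb E\,\Sigma_p(s)^2)^{1/2}\le\mathbb EG(x)^2=O(1)$. $\square$

### C.6 Proof of Corollary 1

By (8), the quadratic form
$$
Q(u)=n^{-1}\mathbb E\Big[\big\|\textstyle\sum_ju_jD_j\big\|_F^2+\big\|\sum_ju_j\xi_j\big\|^2\Big]
$$
has trace at most $C_0$, so its mean on the unit sphere is at most $C_0/p$. By Markov's inequality, $S_p=\{u:\|u\|=1,\ Q(u)\le C_0/\log p\}$ has relative volume at least $1-\log(p)/p$.

For $u\in S_p$, choose an orthogonal matrix $U$ with $Ue_1=u$, and replace $(X,W,\beta,G)$ by $(XU,WU,U^\top\beta,G(U\,\cdot))$. This preserves $A$, $y$, and Assumptions 1–4 with their constants. It turns $\zeta_L(u)$ into $\zeta_L(e_1)$ and $Q(u)$ into $Q_1$. The bounds of Steps 2–4 therefore hold uniformly over $u\in S_p$. $\square$
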